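\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The Waiting Regime in Multi-agent Systems:
Minority Games at Low Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study Minority Games in which $N$ agents, each holding two strategies with a random initial preference between them, respond to $D$ possible histories. Let the histories be drawn at random or played in batches, let the payoff be a power $p\in[0,2]$ of the winning margin, and let $D/N$ be below a small constant. We prove that for every diversity above an explicit threshold, with high probability, the steady state volatility is of order $D$, whatever the population size. The effective number of fickle agents is also of order $D$ if $p<2$, and only a fraction $O(1/\log D)$ of the rounds are Nash equilibria. For real histories and the step payoff our results are weaker. Above the same threshold the volatility is bounded independently of $N$, with high probability, once $N$ exceeds a multiple of $D^{5/2}$. For $N\ge2D$, an attractor with a single fickle agent has probability at most $(C/D)^{D/2}$.
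\end{abstract}

\maketitle

Agents who share a scarce resource and learn from the same public record tend to change their minds together, and the resource is then used badly. Giving them different initial opinions is a cheap remedy, since it needs neither communication nor a new learning rule. One would like to know where this remedy ends. If the opinions are spread widely enough, does the population reach a Nash equilibrium? If not, how large are the remaining fluctuations, and how many agents produce them?

The Minority Game (MG) is the standard setting for these questions \cite{cz}. When the number $D=2^m$ of histories is small compared with the number $N$ of agents, its volatility $\sigma^2$ is large \cite{savit} and depends on the initial conditions \cite{cmz,gms}. Wong, Lim and Gao introduced a diversity $\rho$ of initial preferences and found the scaling law $\sigma^2/N\approx1/6\pi\rho$ \cite{wlg,wlg2}. At large $\rho$ they found that this law gives way to {\it kinetic sampling}, and then to {\it waiting}, in which the system rests until individual agents are ready to switch. For $m=1$ their analysis gives $\sigma^2\to9/22$, a single fickle agent with probability $1/11$, and a Nash equilibrium with probability $7/11$. They conjectured that these mechanisms remain important when $D$ is proportional to $N$, and for other payoffs and updating rules. For batch updates and linear payoffs, the generating functional calculation of Heimel and Coolen gives a solution with $\sigma^2/N$ of order $D/N$ for strongly biased starts \cite{hc}. Low volatility at high diversity has also been found in a study of linear and quadratic payoffs \cite{ytw}. These analyses are not rigorous. The difficulty in the waiting regime is that the steps of the dynamics are not self-averaging.

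In this Letter, we determine the orders of the volatility and of the number of fickle agents in this regime, for random or batch histories and $D/N$ below a constant. The bounds lose no logarithmic factors and need no upper limit on the diversity. They therefore hold at fixed $D$ as $N\to\infty$, at fixed small $D/N$, and everywhere in between.

Let $N$ be odd, let $m\ge1$, and let $\alpha=D/N$ be the {\it complexity}. Agent $i$ holds two independent, uniformly random strategies $a_i^\pm\in\{-1,1\}^D$. As in Ref.~\cite{wlg}, an odd number $R$ of virtual points is dealt at random between them, and $\rho=R/N$ is the {\it diversity}. Her initial preference $\omega_i$ is the resulting sum of $R$ random signs, plus an independent number uniform on $(-1,1)$. The last term only breaks ties, and changes no decision when the payoffs are integers. Different agents are independent.

Each agent uses her strategy with more virtual points. If a round is played with history $\mu$ and the decisions add up to $A^\mu$, every strategy $a$ receives $-a^\mu g(A^\mu)$ points, where
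\[
g(A)=|A|^p\sgn A,\qquad 0\le p\le2 .
\]
The values $p=0,1,2$ give the step, linear and quadratic payoffs. Put $\xi_i=(a_i^+-a_i^-)/2$ and $h=\sum_i(a_i^++a_i^-)/2$. The state of the game is then a vector $k\in\mathbb R^D$, initially $0$, with
\begin{equation}
y_i(k)=\omega_i+2\xi_i\cdot k,\qquad s_i(k)=\sgn y_i(k),\qquad
A(k)=h+\sum_i\xi_is_i(k).
\label{state}
\end{equation}
A round with history $\mu$ replaces $k_\mu$ by $k_\mu-g(A^\mu(k))$. The hyperplanes $y_i=0$ cut $\mathbb R^D$ into open {\it cells}, on which $A$ is constant. The possible states form a fixed countable set, so almost surely they all lie in cells. We set $\sgn0=1$.

At each time step a set of histories is selected, and one round is played for each of them from the current state. We call the updating rule {\it fair} if, given the agents and the past, every history is selected with the same fixed probability $\theta>0$. This includes the on-line game with random histories ($\theta=1/D$) and the deterministic batch game ($\theta=1$). A {\it steady state} is any limit point, as $T\to\infty$, of the empirical distribution of $(s_1,\dots,s_N)$ over the first $T$ steps. Writing $\langle\cdot\rangle$ for its averages, and $\|\cdot\|$ for the Euclidean or operator norm, we define
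\[
\sigma^2=\frac{\langle\|A\|^2\rangle}{4D},\qquad
\mathcal M=\frac{\langle\|A\|_1\rangle}{D},\qquad
N_{\rm f}=\sum_i\bigl(1-\langle s_i\rangle^2\bigr).
\]
By the law of large numbers for martingales, $\sigma^2$ is the mean square deviation from $N/2$ of the number of agents deciding $+$ in a round, and $\mathcal M$ is the mean winning margin. Frozen agents contribute nothing to $N_{\rm f}$, which is the effective number of {\it fickle} agents. A round is a {\it Nash equilibrium} if no loser could have won by reversing her decision, that is, if $|A^\mu|=1$.

\medskip
{\bf Theorem 1.} {\it Let $0\le p\le2$ and $\kappa\ge1$. There are constants $\alpha_0,c,C>0$, depending only on $p$ and $\kappa$, with the following property. Suppose that the updating rule is fair, that $\alpha\le\alpha_0$, and that
\begin{equation}
R\ge4N^2\max\{D^{p-1},N^{2p-2}\}.
\label{threshold}
\end{equation}
Then, with probability at least $1-e^{-\kappa D}$, every steady state satisfies:

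(i) $\langle g(A^\mu)\rangle=0$ for every history $\mu$;

(ii) $cD\le\sigma^2\le CD$ and $c\sqrt D\le\mathcal M\le C\sqrt D$;

(iii) $N_{\rm f}\le CD$, and $N_{\rm f}\ge cD$ if $p<2$;

(iv) the fraction of rounds that are Nash equilibria is at most $C/m$.}
\medskip

Coin tossing gives $\sigma^2=N/4$, so the volatility is smaller than that of random decisions by a factor of order $\alpha$. For the step payoff, Eq.~(\ref{threshold}) reads $\rho\ge4/\alpha$. This is where the scaling law of Ref.~\cite{wlg} falls to order $D$, and at fixed $\alpha$ it is a finite diversity. Further diversity can gain at most a constant factor. For $p=1$ and batch updates, (ii) proves the law found in Ref.~\cite{hc}, here with random biases.

We first fix some conventions. Constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. An event is {\it likely} if, for any $\kappa$, its constants and $\alpha_0$ can be chosen so that it fails with probability at most $e^{-\kappa D}$ when $\alpha\le\alpha_0$. A finite intersection of likely events is likely.

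We use the following standard facts (see Ref.~\cite{vershynin}). The unit sphere has a $\frac12$-net of at most $5^D$ points, on which the norm of a vector or matrix is attained up to a factor 2. There are at most $(e/\alpha)^D$ cells when $\alpha\le1$. For a unit vector $u$, $u\cdot\xi_i$ is a weighted sum of random signs with variance $1/2$, so that
\begin{equation}
\E(u\cdot\xi_i)^4\le\tfrac34,\qquad
\E e^{t(u\cdot\xi_i)^2}\le(1-t)^{-1/2}\quad(0\le t<1).
\label{subg}
\end{equation}
Since $\sum_{a\ {\rm odd}}e^{-|a|/t}\le t$ for $t>0$, we also have
\begin{equation}
\#\{a\in(2\mathbb Z+1)^n:\|a\|_1\le tD\}\le e^Dt^n .
\label{count}
\end{equation}

Let $\Xi_I$ be the matrix with columns $\xi_i$, $i\in I$, and $\Xi$ the full matrix. Let $\mathcal F$ be the $\sigma$-field generated by all $\xi_i$ and $\omega_i$. Given $\mathcal F$, the components $h^\mu$ are independent sums of $N_\mu=\#\{i:\xi_i^\mu=0\}$ random signs. Unconditionally, the components of $A(0)$ are independent sums of $N$ random signs. Chernoff bounds, with a net for $\|\Xi\|$, show that the following event is likely:
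\begin{equation}
\|h\|+\|A(0)\|\le C\sqrt{ND},\qquad\|\Xi\|^2\le CN,\qquad\min_\mu N_\mu\ge N/4 .
\label{basic}
\end{equation}
Finally, $A(k)$ is a subgradient at $k$ of the convex function
\[
F(k)=h\cdot k+\tfrac12\sum_i|y_i(k)| .
\]
The analysis has five parts.

\medskip
(a) {\it Mean response.} Let $\delta=N2^{-R}\binom{R}{(R-1)/2}$. This is the kinetic step size of Ref.~\cite{wlg}, and it obeys $N/(2\sqrt R)\le\delta\le N/\sqrt R$. Write
\[
A(k)=h+\bar A(k)+G(k),\qquad\bar A(k)=\E A(k).
\]
The fluctuation $G$ is $\mathcal F$-measurable.

{\bf Lemma 1.} {\it For all $k,k'$ we have $\|\bar A(k)-\bar A(k')\|\le\delta\|k-k'\|$ and
\[
\|\bar A(k)-\bar A(k')-\delta(k-k')\|\le\frac{6\max\{\|k\|,\|k'\|\}^2}{R}\,\delta\|k-k'\| .
\]
Moreover, $\bar A^\mu(k)=\lambda_\mu k_\mu$ with $\lambda\le\lambda_\mu\le\delta$, where}
\[
\lambda=\lambda(k)=\frac{N}{22\sqrt{R+\|k\|^2}} .
\]

{\it Proof.} The density $f$ of $\omega_i$ is even, with maximum $f_0=\delta/2N$. For $2j<|y|<2j+2\le R+1$,
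\[
\frac{f(y)}{f_0}=\prod_{l=1}^j\frac{R+1-2l}{R+1+2l}\ge1-\frac{2j(j+1)}{R+1}.
\]
Hence $f_0(1-y^2/R)\le f(y)\le f_0$ everywhere. Along the segment $k_t$ from $k'$ to $k$,
\[
\bar A(k)-\bar A(k')=J(k-k'),\qquad J=4N\int_0^1\E\bigl[\xi\xi^Tf(2\xi\cdot k_t)\bigr]dt .
\]
Now $\E\xi\xi^T$ is half the identity, and $\E(u\cdot\xi)^2(\xi\cdot k_t)^2\le\frac34\|k_t\|^2$ for unit $u$. The first two claims follow.

Averaging over $\xi^\mu$ gives $\bar A^\mu=\frac N2\Prob(|Y|<2|k_\mu|)\sgn k_\mu$, where $Y=\omega+2\sum_{\nu\ne\mu}\xi^\nu k_\nu$. The density of $Y$ is at most $f_0$, so $\lambda_\mu\le\delta$. For the lower bound, put $S^2=R+\|k\|^2$ and $K=\max\{1,|k_\mu|\}\le S$. We can write $Y=U+X-X'$ with independent terms. Here $U$ is uniform on $(-2,2)$, and each of the identically distributed variables $X,X'$ collects $(R-1)/2$ of the signs and one of the two strategies. Thus $\Prob(|X|\le2S)\ge3/4$. Cover $[-2S,2S]$ by at most $3S/K$ disjoint half-open intervals of length $2K$. The Cauchy--Schwarz inequality gives $\Prob(|X-X'|<2K)\ge3K/16S$. Given this event, $|Y|<2|k_\mu|$ has probability at least $\frac12\min\{1,|k_\mu|\}$. Therefore $\lambda_\mu\ge3N/64S\ge\lambda$. $\square$

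{\bf Lemma 2.} {\it For $\alpha\le1$ and $0<\epsilon\le1$, the probability that $\|G(k)\|>\epsilon N$ at some point of some cell is at most $(5e/\alpha)^De^{-\epsilon^2N/32}$.}

{\it Proof.} It suffices to take the supremum over rational $k$. Symmetrize with independent signs $\varepsilon_i$, pass to a net of unit vectors $u$, and sum over the cells given $\mathcal F$. For $0<t\le1/4$,
\begin{align*}
\E e^{t\sup\|G\|}&\le\sum_u\E\sup_k\exp\Bigl(4t\sum_i\varepsilon_i(u\cdot\xi_i)s_i(k)\Bigr)\\
&\le(e/\alpha)^D\sum_u\E\exp\Bigl(8t^2\sum_i(u\cdot\xi_i)^2\Bigr)\le(5e/\alpha)^De^{8t^2N}.
\end{align*}
Take $t=\epsilon/16$ in Markov's inequality. $\square$

\medskip
(b) {\it Sampling of the center.} Lemma 2 is far too coarse near the minimum of $F$, where the error in $A$ must be of order $D$. Estimates of this local kind are known in one-bit compressed sensing as restricted approximate invertibility \cite{fjpy,mm,cy}. There the center is a planted signal, and logarithmic losses are tolerated. Here the center is selected by the disorder, and the selection favors places where $A$ varies quickly. This is the size bias behind kinetic sampling \cite{wlg}. We show that it costs only a constant.

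{\bf Lemma 3.} {\it It is likely that there is a point $z$ with $\delta\|z\|\le C\sqrt{ND}$ and the following properties. For $k\in\mathbb R^D$ put $x=k-z$ and $I(k)=\{i:s_i(k)\ne s_i(z)\}$. Then, for all $k$, all $0<\epsilon\le1/2$ and all $k'$ with $\|k'-k\|\le D/\delta$,}
\begin{align}
\|A(k)-\delta x\|&\le\Bigl[\epsilon+\frac{6(\|x\|+\|z\|)^2}{R}\Bigr]\delta\|x\|+\frac{CD}{\epsilon}\ln\frac1\epsilon,\label{linear}\\
|I(k)|+\|\Xi_{I(k)}\|^2&\le C(D+\delta\|x\|),\label{flips}\\
\|A(k')-A(k)\|&\le CD\ln(2+\delta\|x\|/D).\label{jump}
\end{align}

{\it Proof.} Let $\ell=D/\delta$, and fix a maximal $\ell$-separated set $\mathcal V\subset\mathbb R^D$ containing $0$. Every point is within $\ell$ of $\mathcal V$, and a ball of radius $j\ell$ contains at most $(2j+1)^D$ of its points. For an integer $L\ge1$, call $z\in\mathcal V$ {\it $L$-regular} if, for every integer $j\ge1$,
\begin{align}
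\|G(v)-G(v')\|&\le C_0\bigl(\sqrt{\delta\|v-v'\|H_j}+H_j\bigr),\label{reg1}\\
|I|+\|\Xi_I\|^2&\le C_0\Bigl[(L+j)D+\frac1{j\ell}\sum_{i\in I}|y_i(z)|\Bigr].\label{reg2}
\end{align}
Here $H_j=D[L+4\ln(2j+1)]$, the points $v,v'\in\mathcal V$ range over those within $j\ell$ of $z$, and $I$ ranges over all sets of agents. The least such $L$, denoted $L(z)$, is $\mathcal F$-measurable. We claim that for a suitable absolute constant $C_0$,
\begin{equation}
\Prob(L(z)>L)\le e^{-LD}\qquad\text{for each fixed }z\in\mathcal V.
\label{tail}
\end{equation}

For Eq.~(\ref{reg1}), fix a unit vector $u$ and let $W_i=(u\cdot\xi_i)[s_i(v)-s_i(v')]$. Given $\xi_i$, this is nonzero with probability at most $\delta|\xi_i\cdot(v-v')|/N$. By Eq.~(\ref{subg}), $\E W_i^2e^{|W_i|}\le C\delta\|v-v'\|/N$. Hence
\[
\E e^{tu\cdot[G(v)-G(v')]}\le e^{Ct^2\delta\|v-v'\|}\qquad(|t|\le1).
\]
A Chernoff bound and a net of vectors $u$ show that a given pair violates Eq.~(\ref{reg1}) with probability at most $e^{-H_j}$. The sum over pairs and over $j$ is at most $e^{-LD}/2$.

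For Eq.~(\ref{reg2}), note that $\E[e^{-|y_i(z)|/j\ell}\mid\xi_i]\le jD/N$. Thus
\[
\E\prod_i\Bigl[1+\exp\Bigl(1+\frac{(u\cdot\xi_i)^2}2-\frac{|y_i(z)|}{j\ell}\Bigr)\Bigr]\le e^{4jD}.
\]
Except with probability $e^{-LD}/2$, this product is at most $e^{(L+10j)D}$ for all $j$ and all $u$ in the net. Its expansion contains one term for each set $I$, and taking the logarithm of that term gives Eq.~(\ref{reg2}). This proves Eq.~(\ref{tail}).

Next we pass from $\mathcal V$ to all points by convexity, as is done for least absolute deviation estimators \cite{pollard}. Let $a$ be any subgradient of $F$ at $k$, and let $v_k\in\mathcal V$ be nearest to $k$. Let $u$ be a unit vector along $a-A(v_k)$, and choose $v\in\mathcal V$ within $\ell$ of $k+2\ell u$. Since $[A(v)-a]\cdot(v-k)\ge0$,
\[
\ell\|a-A(v_k)\|\le[a-A(v_k)]\cdot(v-k)\le[A(v)-A(v_k)]\cdot(v-k)\le3\ell\|A(v)-A(v_k)\| .
\]
As $\|v-v_k\|\le4\ell$, Lemma 1 and Eq.~(\ref{reg1}) give, for every $z\in\mathcal V$,
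\begin{equation}
\|a-A(v_k)\|\le CH,\qquad H=D\bigl[L(z)+\ln(2+\|k-z\|/\ell)\bigr].
\label{interp}
\end{equation}
Take $a=A(k)$, and apply Eq.~(\ref{reg1}) to the pair $v_k,z$. For $0<\epsilon\le1/2$ we obtain
\begin{equation}
\|G(k)-G(z)\|\le C\bigl(\sqrt{\delta\|k-z\|H}+H\bigr)\le\epsilon\delta\|k-z\|+\frac{CL(z)D}{\epsilon}\ln\frac1\epsilon .
\label{local}
\end{equation}

We now locate the center. It is likely that Eq.~(\ref{basic}) holds and $L(0)\le C$. Consider the sphere $\|k\|=r_0=C_1\sqrt{ND}/\delta$, for which $r_0^2/R\le4C_1^2\alpha$. Lemma 1 and Eq.~(\ref{local}), with $z=0$ and $\epsilon=1/4$, give
\[
\|A(k)-\delta k\|\le\|A(0)\|+\bigl(\tfrac14+24C_1^2\alpha\bigr)\delta r_0+CD<\delta r_0
\]
on this sphere, if $C_1\ge1$ is large and then $\alpha_0$ is small. Thus $A(k)\cdot k>0$ there, and $F$ has a minimizer $k^*$ with $\|k^*\|\le r_0$. Set $z=v_{k^*}$. Then $\|z\|\le2r_0$, and Eq.~(\ref{interp}) with $a=0$ gives $\|A(z)\|\le CL(z)D$.

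It remains to bound $L(z)$ for this random point. On the event $\min_\mu N_\mu\ge N/4$, each value of $h$ has conditional probability at most $(2/\sqrt N)^D$ given $\mathcal F$. For a fixed $v\in\mathcal V$, Eq.~(\ref{count}) then bounds the conditional probability of $\|A(v)\|\le CL(v)D$ by $[CL(v)\sqrt\alpha]^D$. There are at most $(5C_1/\sqrt\alpha)^D$ points $v$ with $\|v\|\le2r_0$. By Eq.~(\ref{tail}), the probability that the above construction succeeds but gives $L(z)>L_0$ is at most
\[
\Bigl(\frac{5C_1}{\sqrt\alpha}\Bigr)^D\sum_{L>L_0}e^{-(L-1)D}\bigl(CL\sqrt\alpha\bigr)^D .
\]
The powers of $\alpha$ cancel, so this is less than $e^{-\kappa D}$ for a constant $L_0$.

Equation (\ref{linear}) now follows from Lemma 1, Eq.~(\ref{local}) and $\|A(z)\|\le CD$. Equation (\ref{jump}) follows from Eq.~(\ref{interp}) at $k$ and $k'$, with Lemma 1 and Eq.~(\ref{reg1}) for the pair $v_k,v_{k'}$. Finally,
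\[
\sum_{i\in I(k)}\bigl(|y_i(k)|+|y_i(z)|\bigr)=[A(k)-A(z)]\cdot x\le(2\delta\|x\|+CD)\|x\| .
\]
Using this in Eq.~(\ref{reg2}) with $j=1+\lfloor\|x\|/\ell\rfloor$ gives Eq.~(\ref{flips}). $\square$

\medskip
(c) {\it Restoring force.} Let $\zeta_\mu$ be the distance from $A^\mu(k)$ to the interval with end points $\lambda x_\mu$ and $\delta x_\mu$. It measures how far history $\mu$ is from responding properly to the displacement $x_\mu$.

{\bf Lemma 4.} {\it For each fixed $0<\epsilon\le1/2$ it is likely that, at all points of all cells,
\begin{gather}
\|\zeta\|\le\epsilon\lambda\|x\|+CD,\label{sector}\\
\|A(k)\|+D\asymp\lambda\|x\|+D\asymp\min\{N,\delta\|x\|\}+D,\label{size}
\end{gather}
where the constants may depend on $\epsilon$.}

{\it Proof.} Fix a small $\gamma\le1/2$. Since $\|z\|\le C\sqrt{\alpha R}$, we may assume $\|z\|\le\gamma\sqrt R$. The definition of $\lambda$ then gives $\lambda\|x\|\asymp\min\{N,\delta\|x\|\}$, and
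\begin{equation}
\lambda\ge\delta/32\ \text{ if }\|x\|\le\gamma\sqrt R,\qquad
\lambda\|x\|\ge\gamma N/32\ \text{ otherwise}.
\label{cases}
\end{equation}
In the first case we use $\|\zeta\|\le\|A(k)-\delta x\|$. Equation (\ref{linear}), with $\epsilon/64$ in place of $\epsilon$, gives Eq.~(\ref{sector}) if $24\gamma^2\le\epsilon/64$. In the second case we write $A^\mu=\lambda_\mu x_\mu+\lambda_\mu z_\mu+h^\mu+G^\mu$. Then $\|\zeta\|\le\delta\|z\|+\|h\|+\|G\|$. By Lemma 2, it is likely that this is at most $\epsilon\gamma N/32$ throughout.

For Eq.~(\ref{size}), combine Eq.~(\ref{sector}) with $\lambda\|x\|-\|\zeta\|\le\|A\|\le\delta\|x\|+\|\zeta\|$ and $\|A\|\le\|h\|+\|\Xi\|\sqrt N\le CN$. $\square$

The error $\zeta$ is controlled only in the Euclidean norm, and may be concentrated on a few histories. We therefore choose a Lyapunov function whose drift is quadratic, namely
\[
\Phi=\sum_\mu|x_\mu|^{q},\qquad q=3-p\in[1,3].
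\]
The diversity enters through the following consequence of Eq.~(\ref{threshold}):
\begin{equation}
\delta|g(a)|\le\tfrac12\max\{|a|,\sqrt D\}\qquad(|a|\le N).
\label{step}
\end{equation}
Let $\Delta_\mu$ be the change in $|x_\mu|^q$ if history $\mu$ is played, and put $b=\zeta_\mu+\sqrt D$. We claim that
\begin{equation}
\Delta_\mu\le\lambda^{p-2}\bigl(-\tfrac14\lambda^2x_\mu^2+109\,b^2\bigr).
\label{onestep}
\end{equation}
By symmetry let $x_\mu\ge0$. Then $a=A^\mu$ obeys $\lambda x_\mu-b\le a\le\delta x_\mu+b$, and there are three cases.

If $\lambda x_\mu\ge2b$, then $\sqrt D\le\lambda x_\mu/2\le a\le2\delta x_\mu$. Equation (\ref{step}) gives $0<g(a)\le x_\mu$, so the step does not overshoot, and $\Delta_\mu\le-g(a)x_\mu^{q-1}\le-\lambda^px_\mu^2/4$.

If $\lambda x_\mu<2b$ and $a>2b$, then again $\sqrt D\le a\le2\delta x_\mu$, so $\Delta_\mu\le0$.

If $\lambda x_\mu<2b$ and $a\le2b$, then $|a|\le2b$. Hence $|g(a)|\le4b^p$, and Eq.~(\ref{step}) gives $|g(a)|\le b/\lambda$. It follows that $\Delta_\mu\le q|g(a)|(x_\mu+|g(a)|)^{2-p}\le108\lambda^{p-2}b^2$.

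In the last two cases $\lambda^2x_\mu^2/4\le b^2$, so Eq.~(\ref{onestep}) always holds. We sum it over $\mu$ and apply Lemma 4 with a small absolute $\epsilon$, obtaining
\begin{equation}
\sum_\mu\Delta_\mu\le\lambda^{p-2}\bigl(-\tfrac18\lambda^2\|x\|^2+C_2D^2\bigr).
\label{drift0}
\end{equation}
If $\lambda^2\|x\|^2\le16C_2D^2$ and $\alpha_0$ is small, Eq.~(\ref{cases}) gives $\lambda\asymp\delta$. Otherwise the bracket is at most $-\lambda^2\|x\|^2/16$, while $\lambda^{p-2}\ge\delta^{p-2}$. In both cases Eq.~(\ref{size}) yields
\begin{equation}
\sum_\mu\Delta_\mu\le\delta^{p-2}\bigl(-c\|A\|^2+CD^2\bigr).
\label{drift}
\end{equation}
For any fair rule, the conditional mean increment of $\Phi$ in one time step is $\theta\sum_\mu\Delta_\mu$.

To pass to time averages, fix the agents and use a standard drift argument \cite{hajek}. The norm $V=\Phi^{1/q}$ has bounded increments. For large $V$, Eq.~(\ref{drift0}) is at most a negative multiple of $V^{q-1}$. By the concavity of the $q$th root, the drift of $V$ is then below a negative constant. Hence, for small $\eta>0$, the conditional mean of $e^{\eta V}$ contracts by a fixed factor outside a bounded set, and $\sup_t\E e^{\eta V(t)}<\infty$. The constants in this paragraph may depend on the sample.

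It follows that $k(T)/T\to0$ almost surely. Since the conditional mean increment of $k_\mu$ is $-\theta g(A^\mu)$, this proves (i). It also follows that the martingale part of $\Phi$ has increments bounded in $L^2$, and is almost surely $o(T)$. Summing Eq.~(\ref{drift}) over time and using $\Phi\ge0$, we get
\begin{equation}
\langle\|A\|^2\rangle\le CD^2 .
\label{upper}
\end{equation}
This proves both upper bounds in (ii).

\medskip
(d) {\it Sparseness of the states.} The lower bounds come from the scarcity of values that $A$ can take. The next estimate holds for every diversity and makes no reference to the dynamics.

{\bf Lemma 5.} {\it There is an absolute constant $C$ such that, for $N\ge2D$, $K\ge1$ and every fixed $a\in\mathbb Z^D$ with $\|a\|\le KD$,}
\[
\Prob(A=a\text{ on some cell})\le\bigl(CK/\sqrt D\bigr)^D .
\]

{\it Proof.} A sum of $n\le N$ random signs takes a given value $b$ with probability at most $C(n+1)^{-1/2}e^{-b^2/4N}$. Put $\Pi=\prod_\mu(N_\mu+1)^{-1/2}$, so that $\E\Pi^2\le(2/N)^D$. On a cell with $\sum_i\xi_is_i=B$,
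\[
\Prob(A=a\mid\mathcal F)\le C^D\,\Pi\,e^{-\|a-B\|^2/4N}.
\]
If $\|a\|>\sqrt{ND}$, then $K>\alpha^{-1/2}$. Dropping the exponential and summing over at most $(e/\alpha)^D$ cells proves the claim in this case.

If $\|a\|\le\sqrt{ND}$, the probability in the lemma is at most $C^D\E(\Pi Z)$, where
\[
Z=\sum_{\rm cells}e^{-\|B\|^2/8N}\le(e/\alpha)^D .
\]
The event $\min_\mu N_\mu<N/4$ has probability at most $De^{-N/8}$. By the Cauchy--Schwarz inequality it contributes at most $(C/\sqrt N)^D$ to $\E(\Pi Z)$, because $e^{-c/\alpha}$ dominates any power of $\alpha$. Outside this event $\Pi\le(2/\sqrt N)^D$. So it suffices to show that $\E Z\le(C/\sqrt\alpha)^D$.

For $\|k\|\ge\sqrt R$, Lemma 1 gives $\|\bar A(k)\|\ge N/32$. By Lemma 2, all cells meeting this region have $\|B\|\ge N/64$, except with probability $(5e/\alpha)^De^{-cN}$. These cells therefore contribute at most $C^D$ to $\E Z$.

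Every other cell is a polytope in the ball $\|k\|\le\sqrt R$. As usual for random hyperplanes \cite{sw}, we count such cells through their vertices. Almost surely, a vertex lies on the hyperplanes of exactly $D$ agents, forming a set $I$ with $\Xi_I$ invertible. An adjacent cell is specified by $I$ and the signs $(s_i)_{i\in I}$. Given all $\xi_i$, the vertex is independent of the preferences outside $I$. By Hadamard's inequality its density is at most $|\det2\Xi_I|f_0^D\le(\delta\sqrt D/N)^D$. If the vertex is at $k$, then $B$ equals
\[
B_I(k)=\sum_{i\in I}\xi_is_i+\sum_{i\notin I}\xi_is_i(k).
\]
For fixed $k$ in the ball, $\E B_I(k)=(1-\alpha)\bar A(k)$ has norm at least $\delta\|k\|/64$. The projection of $B_I(k)$ on the direction of its mean is a sum of $N$ independent sub-Gaussian terms, by Eq.~(\ref{subg}). Hoeffding's inequality then gives $\E e^{-\|B_I(k)\|^2/8N}\le Ce^{-c\delta^2\|k\|^2/N}$. Hence these cells contribute at most
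\[
\binom ND2^D\Bigl(\frac{\delta\sqrt D}N\Bigr)^D\int_{\mathbb R^D}Ce^{-c\delta^2\|k\|^2/N}dk\le\Bigl(\frac C{\sqrt\alpha}\Bigr)^D.\qquad\square
\]

By Eq.~(\ref{upper}) there is a constant $K\ge1$ such that $\|A\|\le KD$ at least half of the time. By Lemma 5 and Eq.~(\ref{count}), the probability that some cell has both $\|A\|\le KD$ and $\|A\|_1\le cD^{3/2}$ is at most $(CKc)^D$. For small $c$ it is therefore likely that there is no such cell. This gives $\mathcal M\ge c\sqrt D/2$, and also
\begin{equation}
\|A\|\ge cD\quad\text{on every cell}.
\label{floor}
\end{equation}
The proof of (ii) is complete.

\medskip
(e) {\it Fickle agents.} Equation (\ref{basic}) gives $|I(k)|+\|\Xi_{I(k)}\|^2\le CN$. Together with Eqs.~(\ref{flips}), (\ref{size}) and (\ref{floor}), this shows that
\begin{equation}
|I(k)|+\|\Xi_{I(k)}\|^2\le C\|A(k)\|\quad\text{on every cell}.
\label{pool}
\end{equation}
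Draw two strategy profiles independently from the steady state. Let $A,A'$ and $I,I'$ be their vectors and sets, and let $d$ be the number of agents on which they differ. Then $N_{\rm f}=2\langle d\rangle$. All these agents belong to $I\cup I'$, so Eqs.~(\ref{pool}) and (\ref{upper}) give $N_{\rm f}\le4\langle|I|\rangle\le CD$.

For the lower bound, put $M=\langle A\rangle$ and $Q=\|A-M\|$. We have
\[
\|A-A'\|^2\le4\bigl(\|\Xi_I\|^2+\|\Xi_{I'}\|^2\bigr)d\le C(\|A\|+\|A'\|)\,d .
\]
The Jensen and Cauchy--Schwarz inequalities then give
\begin{equation}
\langle Q\rangle\le\langle\|A-A'\|\rangle\le C\sqrt{DN_{\rm f}} .
\label{few}
\end{equation}
On the other hand, (i) prevents $A$ from being nearly constant. Let $p<2$ and $r=\max\{1,p\}$. Every real $a$ obeys $g(a)\ge\frac14-3|a-1|^r$. Rescaling gives
\[
|M^\mu|^{2-p}g(A^\mu)\sgn M^\mu\ge\tfrac14(M^\mu)^2-3|M^\mu|^{2-r}|A^\mu-M^\mu|^r .
\]
The left side has average zero by (i). Summing over $\mu$ and using H\"older's inequality, we get $\|M\|^r\le12\langle Q^r\rangle$. Since $\|M\|+Q\ge cD$ by Eq.~(\ref{floor}),
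\[
cD^r\le\langle Q^r\rangle\le\langle Q\rangle^{2-r}\langle Q^2\rangle^{r-1}.
\]
Here $r<2$ and $\langle Q^2\rangle\le CD^2$, so $\langle Q\rangle\ge cD$. Equation (\ref{few}) gives $N_{\rm f}\ge cD$, which proves (iii).

\medskip
We turn to the game theoretic statement (iv). By Eq.~(\ref{count}), at most $(4eK)^DD^{(D-n)/2}$ vectors with odd entries have norm at most $KD$ and at least $n$ entries equal to $\pm1$. By Lemma 5, one of them occurs on some cell with probability at most $(CK^2)^DD^{-n/2}$. Take $n=\lceil C_3D\ln(2K)/\ln D\rceil$ with $C_3$ large, and sum over $K=1,2,4,\dots$. It is then likely that on every cell, the fraction of histories with $|A^\mu|=1$ is at most $C\ln(2+\|A\|/D)/m$. Averaging with Eq.~(\ref{upper}) gives (iv), and completes the proof of Theorem 1.

In Ref.~\cite{wlg} the Nash equilibrium is reached when only one agent switches at each step. The switching rate can be found exactly for the step payoff with one round per step. Let $F_0$ be $F$ without the tie-breaking terms, so that each $y_i$ is odd and changes by $0$ or $\pm2$. The change in $|y_i|/2$ is $s_i\Delta y_i/2$, plus $1$ if agent $i$ switches. If $n(t)$ agents switch at time $t$, then
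\begin{equation}
F_0(k(t+1))-F_0(k(t))=n(t)-|A^{\mu(t)}(k(t))| .
\label{switch}
\end{equation}
This is the relation between regret and changes of leader that is familiar in on-line learning \cite{kv}. Since $k(T)/T\to0$, the mean number of switches per step equals $\mathcal M$. Under the hypotheses of Theorem 1 it is of order $\sqrt D$, however large the diversity.

Part of the analysis carries over to the {\it endogenous} game, where one round is played per step and the history consists of the last $m$ winning decisions. This rule is not fair in our sense, and the bounds we obtain do not match. By an attractor we mean a periodic orbit of the pair $(k,\mu)$, and $\sigma^2$ and $\mathcal M$ now denote averages over its rounds.

\medskip
{\bf Theorem 2.} {\it Consider the endogenous game with the step payoff and any initial history.

(i) For $N\ge2D$, every diversity and every integer $j\ge1$, the probability of reaching an attractor on which at most $j$ agents ever switch is at most $(Cj/\sqrt D)^D$, where $C$ is an absolute constant.

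(ii) For every $\kappa\ge1$ there is a constant $C$ such that the following holds when $N\ge CD^{5/2}$ and $\rho\ge4/\alpha$. With probability at least $1-e^{-\kappa D}$, the game reaches an attractor with $\mathcal M\le CmD$ and $\sigma^2\le Cm^2D^{5/2}$.}
\medskip

{\it Proof.} On an attractor each $k_\mu$ returns to its value, so every visited history is followed by both decisions. Hence all histories are visited, and every $A^\mu$ takes both signs. If at most $j$ agents switch, then $|A^\mu|\le2j-1$ for all $\mu$ throughout the attractor. This leaves $(2j)^D$ possible vectors. For $j\le\sqrt D$ we apply Lemma 5 with $K=2$, and for larger $j$ the claim (i) is trivial.

For (ii), take $z$ from Lemma 3 and let $w_0=\sqrt R\,D^{-3/4}/10$. The hypothesis on $N$ ensures $\|z\|\le w_0$, so the game starts in the cube $\|x\|_\infty\le w_0$. In this cube, Eq.~(\ref{linear}) with $\epsilon=1/(4\sqrt D)$ gives
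\begin{equation}
\|A-\delta x\|_\infty\le\tfrac12\delta\|x\|_\infty+CmD^{3/2}.
\label{sup}
\end{equation}
A step that raises $|x_\mu|$ to a value above $1$ must have $A^\mu x_\mu\le0$, and hence $\delta|x_\mu|\le|A^\mu-\delta x_\mu|$. So after any step that raises $|x_\mu|$, its new value is at most
\[
\tfrac12\|x\|_\infty+w_1,\qquad w_1=1+CmD^{3/2}/\delta .
\]
Since $\delta\le\sqrt D/2$ and $\delta w_0\ge ND^{-3/4}/20$, the hypothesis on $N$ also ensures $w_0\ge2w_1$. The cube is therefore invariant. It contains finitely many states, so an attractor is reached.

Let $w$ be the maximum of $\|x\|_\infty$ on the attractor. Every component is updated there, so if $w>1$, some step raises a component to the modulus $w$. Thus $w\le2w_1$, and Eq.~(\ref{sup}) gives $|A^\mu|\le CmD^{3/2}$. Each switching agent changes the played component of $A$ by $2$, all in the same direction. Equation (\ref{jump}) applies because $1\le D/\delta$, and gives $n(t)\le CmD$. By Eq.~(\ref{switch}), $\mathcal M\le CmD$. Finally, $4\sigma^2\le\mathcal M\max|A^\mu|$. $\square$

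\medskip
In summary, we have identified the state to which large diversity drives a two-strategy Minority Game at low complexity. For fair updating rules and payoffs ranging from the step to the quadratic, the volatility is of the order of the number of histories, independently of the number of agents. For payoffs below the quadratic, the effective number of fickle agents is of the same order. The floor arises because all agents score their strategies on one public record, which leaves too few accessible states to balance all histories more closely. The Nash equilibria found for $m=1$ are accordingly a feature of short memory: under fair updating they occupy a vanishing fraction of the rounds as $m$ grows.

Two questions remain open. Our constant $\alpha_0$ is small, and the argument does not reach the transition near $\alpha=0.337$ \cite{cmz}. For real histories, we have not shown that the volatility is of order $D$. The missing step is to exclude orbits that keep returning to the few histories on which the error $\zeta$ is concentrated at that moment.

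\begin{thebibliography}{99}

\bibitem{cz} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407 (1997).

\bibitem{savit} R. Savit, R. Manuca, and R. Riolo, Phys. Rev. Lett. {\bf 82}, 2203 (1999).

\bibitem{cmz} D. Challet, M. Marsili, and R. Zecchina, Phys. Rev. Lett. {\bf 84}, 1824 (2000).

\bibitem{gms} J. P. Garrahan, E. Moro, and D. Sherrington, Phys. Rev. E {\bf 62}, R9 (2000).

\bibitem{wlg} K. Y. M. Wong, S. W. Lim, and Z. Gao, {\it Dynamical Mechanisms in Multi-agent Systems: Minority Games}, arXiv:cond-mat/0310607.

\bibitem{wlg2} K. Y. M. Wong, S. W. Lim, and Z. Gao, {\it Effects of Diversity on Multi-agent Systems: Minority Games}, arXiv:cond-mat/0501333.

\bibitem{hc} J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E {\bf 63}, 056121 (2001), arXiv:cond-mat/0012045.

\bibitem{ytw} H. M. Yang, Y. S. Ting, and K. Y. M. Wong, {\it Effects of payoff functions and preference distributions in an adaptive population}, arXiv:0706.3122.

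\bibitem{vershynin} R. Vershynin, {\it High-Dimensional Probability} (Cambridge University Press, Cambridge, 2018).

\bibitem{fjpy} M. P. Friedlander, H. Jeong, Y. Plan, and \"O. Y{\i}lmaz, IEEE Trans. Inf. Theory {\bf 68}, 1157 (2022).

\bibitem{mm} N. Matsumoto and A. Mazumdar, {\it Binary Iterative Hard Thresholding Converges with Optimal Number of Measurements for 1-Bit Compressed Sensing}, arXiv:2207.03427.

\bibitem{cy} J. Chen and M. Yuan, {\it Optimal Quantized Compressed Sensing via Projected Gradient Descent}, arXiv:2407.04951.

\bibitem{pollard} D. Pollard, Econometric Theory {\bf 7}, 186 (1991).

\bibitem{hajek} B. Hajek, Adv. Appl. Probab. {\bf 14}, 502 (1982).

\bibitem{sw} R. Schneider and W. Weil, {\it Stochastic and Integral Geometry} (Springer, Berlin, 2008).

\bibitem{kv} A. Kalai and S. Vempala, J. Comput. Syst. Sci. {\bf 71}, 291 (2005).

\end{thebibliography}

\end{document}
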